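# Low-dimensional instruments for non-sparse "large $p$ and small $n$" models without the linearity condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

When variables are dropped from a non-sparse linear model, the resulting bias can be corrected by adjusting nonparametrically for a few linear combinations of the covariates. Known constructions of such instruments rely on elliptical symmetry, a linearity condition or a correct index model. We show that their existence needs none of these. If $q$ variables are kept, every design with a density admits $q$ linear combinations that remove the bias of the estimator exactly, for all values of the dropped coefficients. The proof is topological. The number $q$ is optimal, even when the cross-covariance has rank one. Making the adjusted *model* unbiased is much harder: with $d$ combinations, the worst-case bias has exact order $d^{-1/2}$ until $d$ reaches the number of dropped variables. A finite-sample version shows that nearest-neighbour matching on one linear score is $\sqrt n$-consistent in any dimension, with no model for the treatment. These instruments depend on the design law. When it is unknown, a Dantzig-type program yields one score whose strata balance $p\ge n$ bounded covariates to order $\sqrt{\log p/n}$.

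*Keywords.* Bias correction, covariate balance, Dantzig selector, instrumental variable, linearity condition, matching, nonparametric adjustment.

*AMS subject classification:* 62G05, 62J05, 62D20, 55R40.

*Running head.* Instruments without linearity.

## 1. Introduction

Consistent estimation after variable selection is difficult when the full model is not sparse. The dropped variables enter the error term, and they are usually correlated with the variables that were kept. Lin, Zhu and Gai (2010) proposed to repair the sub-model chosen by the Dantzig selector by adding a nonparametric function of a low-dimensional linear instrument. They compute the instrument from covariances and justify it by elliptical symmetry or by the linearity condition. Their later paper (Lin, Zhu and Gai 2016) keeps this assumption. Hall and Li (1993) showed that linearity holds approximately along most directions in high dimension, but the instrument needs it along particular directions.

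The same restriction appears in the theory of matching. The propensity score balances all covariates (Rosenbaum and Rubin 1983), but it is an arbitrary function of them. Exact results for linear scores were obtained for ellipsoidal distributions by Rubin and Thomas (1992), and for certain mixtures of them by Rubin and Stuart (2006). Clivio *et al.* (2026) describe linear deconfounding scores in generalized linear models with Gaussian covariates. Ma and Zhu (2012) dispense with linearity in dimension reduction, provided that an index model is correct.

Without an index model, the closest results concern prediction. Hu, Tian and Yang (2025) showed that $O(\epsilon^{-2})$ linear indices compete within $\epsilon$ with all bounded generalized linear models, and Bateni *et al.* (2026) reduced this to one index. These guarantees are inequalities between risks. Removing bias instead requires one equation for every dropped variable.

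We therefore ask: **for an arbitrary design, how many linear indices must one condition on to remove the omitted-variable bias?** The answer is the number $q$ of kept variables, whatever the number of dropped ones. The bias equations define a section of a vector bundle over a Grassmannian, and a lemma from the theory of ham-sandwich cuts forces this section to vanish somewhere. The argument also applies to smoothing and matching rules at a fixed sample size. By contrast, the globally unbiased model sought by Lin, Zhu and Gai can require all the dropped variables, and we determine the order to which $d$ indices can approach it.

Our subject is adjustment by conditioning, that is, by smoothing, matching or stratification. Linear residualization also gives $\sqrt n$-consistency when the design covariance is known (Bradic, Fan and Zhu 2022), and we do not claim a faster rate.

Section 2 reviews the adjustment and shows why covariances cannot determine the instrument. Section 3 gives the existence theorems, their optimality and their consequences for estimation. Section 4 constructs an instrument from data, and Section 5 contains examples. All proofs are in the Appendix.

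## 2. A brief review for the nonparametric adjustment

We observe $n$ independent copies of $(X,Y)$, where $X=(Z',U')'$ has finite second moments and
$$Y=\theta'Z+\eta,\qquad \eta=\gamma'U+\varepsilon,\qquad E(\varepsilon|X)=0,\quad Var(\varepsilon|X)=\sigma^2.\tag{2.1}$$
Here $Z\in\mathbb R^q$ is kept and $U\in\mathbb R^l$ is dropped, with $l=p-q\ge q$. The partition is regarded as fixed, for example because it was selected on independent data. Components of $U$ are written $U^{(j)}$.

An *instrument* is a linear function $V$ of $X$. With $g(V)=E(\eta|V)$, the adjusted model is
$$Y=\theta'Z+g(V)+\xi.\tag{2.2}$$
One estimates $\theta$ by regressing $Y-E(Y|V)$ on $Z-m(V)$, where $m(V)=E(Z|V)$ (Robinson 1988). Put
$$S=E\,Cov(Z|V),\qquad \Gamma=E\,Cov(Z,U|V)=E[\{Z-m(V)\}U'].$$
If $S>0$, the population value of this estimator is $\theta+S^{-1}\Gamma\gamma$. It equals $\theta$ for every $\gamma$ exactly when
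$$\Gamma=0.\tag{2.3}$$
We then call $V$ *balancing*. Lin, Zhu and Gai (2010) aim at the stronger property $E(\xi|Z,V)=0$. When this holds for every $\gamma$, we call (2.2) *globally unbiased*.

For the least squares instrument $V=Cov(Z,U)Cov(U)^{-1}U$, the linearity condition says that $E(U|V)$ is affine in $V$. This implies (2.3), with an instrument whose dimension is the rank of $Cov(Z,U)$. The next result describes the limits of such constructions.

**Proposition 2.1**

*(i) If $V=AU+BZ$ is balancing and $S>0$, then $B=0$.*

*(ii) Let $q=1$ and $l\ge2$, and fix a law of $U$ with a density. Suppose that for each $c\neq0$ there is a vector $b$ such that $b'U$ is balancing for every $Z$ with $Cov(U,Z)=c$. Then $U$ is elliptically symmetric.*

By (i), we need only consider instruments $V=AU$. For these, $S\ge E\,Cov(Z|U)$, so identifiability is automatic when the latter matrix is positive definite. By (ii), a scalar instrument that works beyond elliptical designs must use more information about $Z$ than its covariances.

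## 3. Bias correction without the linearity condition

**3.1 Bias-corrected model.** We replace linearity by the following condition.

- (C1) The conditional law of $U$ given $Z$ has a Lebesgue density.

It holds if $X$ has a density, or if $U$ has a density and $Z$ is discrete. No smoothness is required.

**Theorem 3.1** *Assume (C1). Let $A_0$ be a given $k\times l$ matrix of rank $k$, where $0\le k\le l-q$, and let $w:\mathbb R^q\to\mathbb R$ be bounded and continuous. Then there is a $q\times l$ matrix $A$ such that $V=(A_0U,AU)$ satisfies*
$$E\{w(m(V))\,Cov(Z,U|V)\}=0.\tag{3.1}$$
*In particular, a balancing instrument of dimension $q$ exists.*

The matrix $A$ does not depend on $\theta$ or $\gamma$. Taking $A_0=\alpha'$ shows that any fixed preliminary index $\alpha'U$, such as one from a Dantzig fit on independent data, can be completed to a balancing instrument by $q$ further indices.

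**Remark 3.1** Let $Z$ be binary with $\delta\le P(Z=1|U)\le1-\delta$ for some $\delta>0$. Take $k=0$, and $w(m)=1/(1-m)$ on $[\delta,1-\delta]$. Then (3.1) gives a vector $b$ with
$$E(U|Z=1)=E\{E(U|b'U,Z=0)\mid Z=1\}.$$
Thus exact matching on one linear score equates all covariate means, however nonlinear the propensity score is.

For $q=1$, the formal stationarity equations of single-index least squares (Ichimura 1993) and rank estimation (Cavanagh and Sherman 1998) resemble (3.1). Their weights, the derivative of $m$ and the density of $V$, are dictated by the criterion. In Theorem 3.1 the weight is prescribed by the user.

Without linearity, the rank of the cross-covariance no longer determines the required dimension.

**Theorem 3.2** *For all $1\le q\le l$ there is a finite normal mixture $X$, satisfying (C1) and $Cov(Z|U)\ge I_q$, such that $Cov(Z,U)$ has rank one and no instrument $AU$ with $\operatorname{rank}A<q$ is balancing.*

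We next turn to global unbiasedness. For $q=1$ define
$$\Delta(A)=\sup_{Var(\gamma'U)\le1}E\,|Cov(Z,\gamma'U\mid AU)|.$$
This is the largest bias of the estimating function $\{Z-m(V)\}\xi$ after multiplication by a function of $V$ bounded by one. Such weights arise in heteroscedastic fitting and in subgroup analysis. A globally unbiased model has $\Delta(A)=0$.

**Theorem 3.3** *Let $\mathcal P$ be the class of laws of $X$ with $q=1$, $Var(Z)\le1$ and (C1). For all $1\le d<l$,*
$$\frac1{500\sqrt{d+1}}\le\sup_{\mathcal P}\ \inf_{A\in\mathbb R^{d\times l}}\Delta(A)\le\frac1{\sqrt{d+1}}.$$
*The lower bound holds with $U$ standard normal.*

So one index always corrects the estimator of a scalar coefficient, while $l-1$ indices may fail to correct the model.

**3.2 Asymptotic normality of estimation.** Balance is nevertheless enough for inference. Let a balancing $V=AU$ be given, and split the sample into halves. For each observation, use the other half to estimate $m$ and $\mu(v)=E(Y|V=v)$. Put $\hat Z_i=Z_i-\hat m(V_i)$, $\hat Y_i=Y_i-\hat\mu(V_i)$ and
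$$\hat\theta=\Big(\sum_i\hat Z_i\hat Z_i'\Big)^{-1}\sum_i\hat Z_i\hat Y_i.$$
We allow $p$, $\gamma$ and the law of $X$ to change with $n$, under the following conditions.

- (C2) $q$ and $\sigma>0$ are fixed, $E\,Cov(Z|U)\ge\kappa I_q$ for a fixed $\kappa>0$, and $E\|Z\|^6+EY^6$ is bounded.
- (C3) The errors of $\hat m$ and $\hat\mu$ are $o_p(1)$ in $L_4$ and $o_p(n^{-1/4})$ in $L_2$.

**Corollary 3.4** *Under (C2) and (C3), with $\Omega=E[\xi^2\{Z-m(V)\}\{Z-m(V)\}']$,*
$$\sqrt n\,\Omega^{-1/2}S(\hat\theta-\theta)\stackrel{D}\longrightarrow N(0,I_q).$$

The proof is the usual cross-fitting argument (Chernozhukov *et al.* 2018). By Theorem 3.1, (C3) need only concern $q$-dimensional regressions, however large $p$ is.

**3.3 Finite samples and matching.** The instrument can also be adapted to the procedure and the sample size. An *adjustment rule* assigns weights $r_1,\dots,r_n\in\mathbb R^q$ to data $(Z_i,V_i)_{i\le n}$ with $V_i\in\mathbb R^q$. We require the weights to be measurable, to be unchanged when one orthogonal matrix is applied to all the $V_i$, and to satisfy $\|r_i\|\le C_n(1+\sum_j\|Z_j\|)$ for some constant $C_n$. The associated estimating equation is $\sum_ir_i(Y_i-\theta'Z_i)=0$.

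Examples include Gaussian kernel adjustment with any bandwidth and, for $q=1$, smoothing splines and nearest-neighbour matching. The rule need not be continuous.

**Theorem 3.5** *Assume (C1). For every $n$ and every adjustment rule there is an instrument $V=AU$ with $Cov(V)=I_q$ such that, for all $\theta$ and $\gamma$,*
$$E\sum_ir_i(Y_i-\theta'Z_i)=E\Big(\sum_ir_iV_i'\Big)\,Cov(V,\gamma'U).\tag{3.2}$$
*If the rule satisfies $\sum_ir_iV_i'=0$, the estimating equation is exactly unbiased.*

Thus every linear combination of $U$ that is uncorrelated with $V$ has zero expected imbalance. Rubin and Thomas (1992) obtain this property for the linear discriminant under ellipsoidal symmetry. Theorem 3.5 obtains it for all densities, with a score that depends on the rule. It does not extend their results on second moments or estimated scores.

For binary $Z$, call unit $i$ treated if $Z_i=1$ and a control otherwise. Match each treated unit $i$, with replacement, to the control $j(i)$ nearest in $V$. With $n_1=\sum_iZ_i$, put
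$$\hat\theta_M=\frac1{n_1}\sum_{i:Z_i=1}(Y_i-Y_{j(i)}),\qquad T=n_1(\hat\theta_M-\theta).$$
Set $T=0$ if either group is empty.

**Theorem 3.6** *Assume (C1) and $\delta\le P(Z=1|U)\le1-\delta$ with $\delta>0$. There is a score $V=b'U$ of variance one, depending only on $n$ and the law of $X$, such that for all $\theta$, $\gamma$ and $s\ge2$,*
$$|ET|\le4\delta^{-1}\tau\,n^{1/s}\|V-EV\|_{L_s},\qquad ET^2\le C\delta^{-3}\tau^2n.$$
*Here $\tau^2=Var(\eta)$ and $C$ is an absolute constant. Hence $\hat\theta_M-\theta=O_p(\tau/\sqrt n)$, uniformly in $p$.*

For smooth outcomes, matching on the whole covariate vector can leave a non-negligible bias already in dimension four (Abadie and Imbens 2006; Jin 2026). For linear outcomes, Theorem 3.6 has no dimension restriction and needs no regression correction.

## 4. Calculation of the instrument for an unknown design

We now treat one coefficient, so $q=1$, and replace (C1) by the following condition. Discrete covariates are allowed.

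- (C4) $|Z|\le1$, $\|U\|_\infty\le1$ and $E\,Var(Z|U)\ge\kappa$ for a fixed $\kappa>0$. Also $p\ge n$ and $\log p=o(n)$.

For $b\in\mathbb R^l$ and integers $k$, define
$$\pi_{ik}=(1-|b'U_i-k|)_+,\qquad m_k=\frac{\sum_i\pi_{ik}Z_i}{\sum_i\pi_{ik}},\qquad F_n(b)=\frac1n\sum_{i,k}\pi_{ik}(Z_i-m_k)U_i,$$
with $0/0=0$. Choose a measurable solution
$$\hat b\in\arg\min\|b\|_1\quad\text{subject to}\quad\|F_n(b)\|_\infty\le\lambda.\tag{4.1}$$
This is the program of Candès and Tao (2007), with residuals from smoothing on $b'U$ in place of linear residuals.

Draw independent pseudo-variables $\zeta_i$, uniform on $(0,1)$, and place unit $i$ in stratum $J_i=\lfloor\hat b'U_i+\zeta_i\rfloor$. Let $r_i$ be $Z_i$ minus its stratum mean, and put $D=n^{-1}\sum_ir_i^2$.

**Theorem 4.1**

*(i) For every data set with $|Z_i|\le1$ and every $\lambda>0$, the program (4.1) has a solution, and $\|\hat b\|_1\le1/\lambda$.*

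*(ii) Assume (C4), and let $\lambda=C_0\sqrt{\log p/n}$ for a sufficiently large constant $C_0$ depending only on $\kappa$. With probability tending to one,*
$$\Big\|\frac1n\sum_ir_iU_i\Big\|_\infty\le2\lambda\qquad\text{and}\qquad D\ge\kappa/2.$$

The first bound has the order of the imbalance in a randomized experiment. The second shows that balance is not obtained by destroying the variation of $Z$ within strata.

Let $\tilde\gamma$ be any estimator of $\gamma$, such as the Dantzig selector computed from the same data. Define
$$\check\theta=\frac{\sum_ir_i(Y_i-\tilde\gamma'U_i)}{\sum_ir_i^2}.$$

**Corollary 4.2** *In the setting of Theorem 4.1(ii), let $\sigma>0$ be fixed and $E(|\varepsilon|^3|X)$ be bounded. Then*
$$\sqrt{nD}\,(\check\theta-\theta)=G_n+O_p\big(\sqrt{\log p}\,\|\tilde\gamma-\gamma\|_1\big),\qquad G_n\stackrel{D}\longrightarrow N(0,\sigma^2).$$

With $\tilde\gamma=0$, plain stratification is consistent whenever $\|\gamma\|_1=o(\sqrt{n/\log p})$, even if no coefficient vanishes. The remainder has the same order as in debiasing by linear residuals or unrestricted weights (Zhang and Zhang 2014; Athey, Imbens and Wager 2018). Some restriction on $\gamma$ or on the design is unavoidable when the design law is unknown (Bradic, Fan and Zhu 2022).

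The program (4.1) is not convex, and we do not provide a polynomial-time algorithm for it.

## 5. Examples

In each example, $\zeta$ is an independent standard normal variable.

**Example 1. The covariance-based instrument can create bias.** Let $U^{(1)}$ and $e$ be independent standard normal variables, and put
$$H=\{(U^{(1)})^2-1\}/\sqrt2,\qquad U^{(2)}=H+e,\qquad Z=U^{(1)}+H-e+\zeta.$$
The least squares instrument is $V=U^{(1)}$, and $Z-m(V)=\zeta-e$. The adjusted estimator has population value $\theta-\gamma_2/2$, while the unadjusted one has $\theta+\gamma_1/4$. Appending independent normal coordinates to $U$ changes neither value, so a large $p$ does not help.

**Example 2. An explicit balancing instrument.** Let $U^{(1)},U^{(2)}$ be independent standard exponential variables. Then $V=U^{(1)}-U^{(2)}$ is independent of $M=\min(U^{(1)},U^{(2)})$, and $U=(M+V_+,M+V_-)'$. Put
$$Z=V_++V(M-1/2)+\zeta.$$
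Then $Cov(Z,U|V)=(V/4)(1,1)$, which has mean zero. So $V$ is balancing, although the model is not globally unbiased. The least squares instrument is a different one, proportional to $3U^{(1)}-U^{(2)}$.

**Example 3. Condition (C1) cannot simply be dropped.** Let $U^{(1)}$ be a fair sign, let $U^{(2)}$ be an independent standard normal variable, and put $Z=U^{(1)}+\tanh U^{(2)}+\zeta$.

Given $V=tU^{(1)}+U^{(2)}$, both signs have positive probability, and $E(Z|U)$ has the sign of $U^{(1)}$. Hence $Cov(Z,U^{(1)}|V)>0$. If $V=U^{(1)}$ or $V=0$, then $Cov(Z,U^{(2)}|V)>0$. No scalar instrument $b'U$ is balancing.

## Appendix

We begin with two lemmas. The first is due to Dol'nikov (1992) and Živaljević and Vrećica (1990).

**Lemma A.1** *Let $1\le q\le N$. Let $F$ be a continuous map from the Grassmannian of $q$-dimensional subspaces of $\mathbb R^N$ to the $N\times q$ matrices. Then some subspace $L$ contains every column of $F(L)$.*

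The usual statement is that any $q$ continuous sections of the bundle with fibre $L^\perp$ have a common zero. To obtain our form, project the columns of $F(L)$ onto $L^\perp$. The reason behind the lemma is that a constant $F$ of rank $q$ gives exactly one transversal zero, so the mod 2 Euler number of $(L^\perp)^{\oplus q}$ is one.

**Lemma A.2** *Assume (C1).*

*(i) If orthogonal matrices $O_t$ tend to $I$, then the law of $(Z,O_t'U)$ tends to that of $(Z,U)$ in total variation.*

*(ii) Let $P_L$ be the orthogonal projection onto $L$. On subspaces of a fixed dimension, $L\mapsto m_L=E(Z|P_LU)$ is continuous in $L_2$.*

*Proof.* (i) Let $h(u|z)$ be the conditional density. Approximation in $L_1$ by continuous functions of compact support gives $\int|h(O_tu|z)-h(u|z)|\,du\to0$. Integrate over $z$ by dominated convergence.

(ii) Let $L_t\to L$, and write $L_t=O_tL$ with $O_t\to I$. Let the rows of $A$ be an orthonormal basis of $L$, and put $U_t=O_t'U$. Denote conditional expectation given $AU_t$ by $\Pi_t$, and given $AU$ by $\Pi$. Norms in this proof are in $L_2$.

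These operators are contractions, and each component of $E(Z|U)$ is an $L_2$ limit of bounded continuous functions of $U$. It therefore suffices to prove $\Pi_tf\to\Pi f$ for continuous $f=f(U)$ with $|f|\le1$.

By (i),
$$E\{f(U_t)-g(AU_t)\}^2\to E\{f(U)-g(AU)\}^2$$
uniformly over measurable $g$ with $|g|\le1$. Also $\|f(U_t)-f(U)\|\to0$. Taking infima over $g$ gives $\|f-\Pi_tf\|\to\|f-\Pi f\|$. For bounded continuous $g$, it follows that
$$\|\Pi_tf-g(AU_t)\|^2=\|f-g(AU_t)\|^2-\|f-\Pi_tf\|^2\to\|\Pi f-g(AU)\|^2.$$
Thus $\limsup\|\Pi_tf-\Pi f\|\le2\|\Pi f-g(AU)\|$, which can be made arbitrarily small. $\square$

*Proof of Proposition 2.1.* (i) We have $0=E[\{Z-m(V)\}V']=\Gamma A'+SB'=SB'$.

(ii) Standardize so that $EU=0$ and $Cov(U)=I$. Fix $c\ne0$. The corresponding $b$ is nonzero, so take $\|b\|=1$. With $R=U-E(U|b'U)$, balance means $E(RZ)=0$.

Take $Z=c'U+f(U)+\zeta$, where $\zeta$ is independent normal noise and $f(U)$ is orthogonal to all affine functions of $U$. Comparing with $f=0$ gives $E\{Rf(U)\}=0$ for every such $f$. Hence $R$, and therefore $E(U|b'U)$, is linear in $U$.

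Since $U$ has a density, a linear form that is almost surely a function of $b'U$ is a multiple of $b'U$. Taking covariances with $b'U$ now gives $E(U|b'U)=bb'U$. The case $f=0$ yields $(I-bb')c=0$, so $b$ is parallel to $c$.

We have shown that $E(v'U|c'U)=0$ whenever $v\perp c$. By Eaton (1986), this property characterizes spherical laws. $\square$

*Proof of Theorem 3.1.* Let $L_0$ be the row space of $A_0$. For a $q$-dimensional subspace $L_1\subset L_0^\perp$, put $L=L_0\oplus L_1$ and
$$F(L_1)=E\{w(m_L)\,U(Z-m_L)'\}.$$
By Lemma A.2(ii), $w(m_L)(Z-m_L)$ is continuous in $L_2$, so $F$ is continuous. Apply Lemma A.1 in $L_0^\perp$ to the projections of the columns of $F$. This gives an $L_1$ for which all columns of $F(L_1)$ lie in $L$. Hence
$$F(L_1)=P_LF(L_1)=E\{w(m_L)\,P_LU\,(Z-m_L)'\}=0,$$
where the last equality follows by conditioning on $P_LU$. Take the rows of $A$ to be a basis of $L_1$. $\square$

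*Proof of Theorem 3.2.* We construct clusters that can almost be identified from any nonzero linear form.

Draw $N$ standard normal points in $\mathbb R^l$, and standardize them to points $x_1,\dots,x_N$ with empirical mean zero and covariance $I$. Almost surely, any $l$ differences $x_i-x_j$ whose index pairs form a forest are linearly independent. Also $\rho^2=\max_i\|x_i\|^2=o_p(N)$. Fix a realization with this linear independence property and $24l\rho^2\le N$.

By compactness there is $\delta>0$ such that, for every unit vector $b$, each such forest has a pair with $|b'(x_i-x_j)|>\delta$. Join $i$ and $j$ when $|b'(x_i-x_j)|\le\delta$. This graph has no forest with $l$ edges, so it has fewer than $2l$ non-isolated vertices.

Let $J$ be uniform on $\{1,\dots,N\}$, and let $G,\zeta$ be $N(0,I_l)$, all independent. With $B=\operatorname{diag}(0,1,\dots,1)$, put
$$U=Mx_J+G,\qquad \tilde Z=G-Bx_J/M+\zeta,$$
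and let $Z$ consist of the first $q$ coordinates of $\tilde Z$. Then (C1) holds and $Cov(Z|U)\ge I_q$. Since $Cov(\tilde Z,U)=I-B$, the matrix $Cov(Z,U)$ has rank one. In particular, $A=0$ is not balancing.

Choose $M$ so that $P\{|N(0,1)|\ge M\delta/2\}\le l/N$. For any unit $b$, guessing $J$ from the centre $Mb'x_i$ nearest to $b'U$ fails with probability at most $3l/N$. Hence, for every $A\ne0$,
$$E\|x_J-E(x_J|AU)\|^2\le4\rho^2\cdot3l/N\le1/2.$$

If $1\le\operatorname{rank}A<q$, choose a unit vector $a$ supported on the first $q$ coordinates with $Aa=0$. Then $a'G$ is independent of $(J,AU,\zeta)$, and
$$E\,Cov(a'\tilde Z,a'U|AU)=1-E\,Cov(a'Bx_J,a'x_J|AU)\ge1/2.$$
So $\Gamma\ne0$. $\square$

*Proof of Theorem 3.3.* The upper bound uses the familiar energy-increment argument, as in Hébert-Johnson *et al.* (2018). Let $V_0$ be constant. Given $V_j$, choose $\gamma$ attaining the supremum that defines its bias $\Delta_j$, and put $V_{j+1}=(V_j,\gamma'U)$. With $m_j=E(Z|V_j)$,
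$$\Delta_j=E|Cov(m_{j+1},\gamma'U|V_j)|\le\|m_{j+1}-m_j\|_{L_2}.$$
The increments are orthogonal, so $\sum_{j=0}^d\Delta_j^2\le1$. Some $V_j$ with $j\le d$ therefore has $\Delta_j\le(d+1)^{-1/2}$. Pad its matrix with zero rows.

For the lower bound, let $U\sim N(0,I_l)$ and
$$f(u)=u_1+\sum_{j=1}^d(u_j^2-1)u_{j+1},\qquad Z=\frac{f(U)+\zeta}{\sqrt{2d+2}},$$
with $\zeta$ independent standard normal. Then $Var(Z)=1$ and (C1) holds. The idea is that conditioning on one coordinate exposes a covariance with the next.

Let $P$ be the projection onto the row space of $A$, and put $Q=I-P$. For a unit vector $\gamma$ in the range of $Q$, define the tridiagonal matrix
$$M=\sum_{j=1}^d\{\gamma_{j+1}e_je_j'+\gamma_j(e_je_{j+1}'+e_{j+1}e_j')\}.$$
Its operator norm is at most 3. Gaussian integration by parts gives
$$H:=Cov(f(U),\gamma'U|PU)=E(\gamma'\nabla f(U)|PU)=\gamma_1+U'PMPU-\operatorname{tr}(PMP).$$
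Hence $EH^2=\gamma_1^2+2\|PMP\|_F^2$.

We choose $\gamma$ so that $\|H\|_{L_2}\ge1/36$. Put $\epsilon=1/18$ and $\epsilon_j=\|Qe_j\|$, and note that $|\gamma_j|\le\epsilon_j$.

*Case 1: $\epsilon_j\le\epsilon$ for all $j\le d+1$.* Since $P$ has rank at most $d$, we may take $\gamma$ supported on the first $d+1$ coordinates. Then $\|M\|_F\ge1$. Treating the three diagonals separately gives $\|QM\|_F\le3\epsilon$. Thus $\|PMP\|_F\ge1-6\epsilon=2/3$.

*Case 2: there is a first $k\le d+1$ with $\epsilon_k>\epsilon$.* Take $\gamma=Qe_k/\epsilon_k$, so that $\gamma_k=\epsilon_k$. If $k=1$, then $\gamma_1>\epsilon$ and we are done.

Otherwise put $y=Qe_{k-1}$ and $x=e_{k-1}-y=Pe_{k-1}$. Then $\|y\|\le\epsilon$ and $|y_{k-1}|\le\epsilon^2$. Therefore
$$|y'Me_{k-1}|=|\gamma_ky_{k-1}+\gamma_{k-1}y_k+\gamma_{k-2}y_{k-2}|\le3\epsilon^2,$$
where the last term is absent if $k=2$. Since $\|x\|\le1$,
$$\|PMP\|_F\ge x'Mx=\gamma_k-2y'Me_{k-1}+y'My\ge\epsilon-9\epsilon^2=1/36.$$

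Finally, $H$ is a polynomial of degree at most two in normal variables, so hypercontractivity gives $\|H\|_{L_4}\le3\|H\|_{L_2}$. By Hölder's inequality,
$$E|H|\ge\|H\|_{L_2}^3/\|H\|_{L_4}^2\ge1/324.$$
Divide by $\sqrt{2d+2}$ and use $324\sqrt2<500$. $\square$

*Proof of Corollary 3.4.* Put $R=Z-m(V)$. Balance gives $E(R\xi)=0$. Hence $\theta=S^{-1}E(RY)$, which is bounded by (C2). With $a=\hat m-m$ and $c=\hat\mu-\mu-\theta'a$,
$$\hat Z_i(\hat Y_i-\theta'\hat Z_i)=\{R_i-a(V_i)\}\{\xi_i-c(V_i)\}.$$
Condition on the other half of the sample. The two cross terms have mean zero, because $E(R|V)=0$ and $E(\xi|V)=0$. Their variances are $o_p(1)$ by (C3), and the product $ac$ has mean norm $o_p(n^{-1/2})$. Consequently,
$$n^{-1/2}\sum_i\hat Z_i(\hat Y_i-\theta'\hat Z_i)=n^{-1/2}\sum_iR_i\xi_i+o_p(1).$$
Also $n^{-1}\sum_i\hat Z_i\hat Z_i'=S+o_p(1)$. Since $\Omega\ge\sigma^2S\ge\sigma^2\kappa I_q$ and $E\|R\xi\|^3$ is bounded, Lyapunov's theorem applies. $\square$

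*Proof of Theorem 3.5.* After a linear change of variables, assume $Cov(U)=I$. For a $q$-dimensional subspace $L$, let the rows of $A$ be an orthonormal basis of $L$. Compute the weights from $V_i=AU_i$, and put
$$F(L)=E\sum_iU_ir_i'.$$
Orthogonal invariance makes this independent of the basis.

If $O_t\to I$, then $O_t'F(O_tL)$ is the expectation defining $F(L)$ with each $U_i$ replaced by $O_t'U_i$. The laws converge in total variation by Lemma A.2(i). The integrands are dominated by $C_n(1+\sum_j\|Z_j\|)\sum_i\|U_i\|$, which is integrable and is unchanged by the replacement. Truncating on this bound shows that $F$ is continuous.

Lemma A.1 gives an $L$ with $F(L)=A'AF(L)$. Since $E\sum_ir_i\varepsilon_i=0$, the left side of (3.2) equals
$$F(L)'\gamma=\{AF(L)\}'A\gamma=E\Big(\sum_ir_iV_i'\Big)Cov(V,\gamma'U).\qquad\square$$

*Proof of Theorem 3.6.* Give each treated unit weight one, and each control minus the number of times it is used. Split ties equally, and set all weights to zero if there is no control. This is an adjustment rule, and we take $V$ from Theorem 3.5. Ties have probability zero.

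Since $T$ is a sum of differences $\eta_i-\eta_{j(i)}$, we may assume $E\eta=0$. Condition on $V_1,\dots,V_n$ and rank the units by score. The pairs $(Z_i,\eta_i)$ are then independent, and each unit is a control with probability at least $\delta$.

*Bias.* A match from rank $k-t$, $t\ge0$, crosses the gap between ranks $k$ and $k+1$ only if ranks $k-t,\dots,k$ are all treated. This has probability at most $(1-\delta)^{t+1}$. The same holds from the right, so each gap is crossed at most $2/\delta$ times in expectation. By (3.2),
$$|ET|\le\frac{2\tau}{\delta}E\big(\max_iV_i-\min_iV_i\big)\le\frac{4\tau}{\delta}n^{1/s}\|V-EV\|_{L_s}.$$

*Variance.* Let $T_{-i}$ be the statistic computed without unit $i$. Let $B_i$ be the interval of ranks from the first control strictly to the left of $i$ to the first control strictly to its right. If such a control is absent, use the end of the sample. Deleting $i$ changes only pairs inside $B_i$, so
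$$|T-T_{-i}|\le4|B_i|\max_{k\in B_i}|\eta_k|.$$
Define $I_k$ in the same way, using the fourth control on each side of $k$. Each $B_i$ contains at most three controls, so $k\in B_i$ implies $i\in B_i\subset I_k$. Therefore
$$\sum_i(T-T_{-i})^2\le16\sum_k\eta_k^2|I_k|^3.$$
Given the scores, $|I_k|$ is independent of $\eta_k$. It is stochastically bounded by one plus a sum of eight geometric variables with success probability $\delta$. The Efron–Stein inequality, applied to the original independent observations, now gives $Var(T)\le C\delta^{-3}n\tau^2$.

Adding the squared bias bound with $s=2$ proves the bound on $ET^2$. Finally, with probability tending to one, $n_1\ge\delta n/2$ and a control exists. $\square$

*Proof of Theorem 4.1.* (i) The map $F_n$ is continuous, because the contribution of stratum $k$ tends to zero with $\sum_i\pi_{ik}$. We have $\sum_k\pi_{ik}=1$ and $\sum_i\pi_{ik}(Z_i-m_k)=0$. By the Cauchy–Schwarz inequality,
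$$b'F_n(b)=\frac1n\sum_{i,k}\pi_{ik}(Z_i-m_k)(b'U_i-k)\le1.$$
A related inequality for isotonic residuals is used by Hu, Tian and Yang (2025).

Let $R=1/\lambda$, and let $\Pi$ be Euclidean projection onto the $\ell_1$ ball of radius $R$. Brouwer's theorem gives a point $b=\Pi\{b+F_n(b)\}$. It satisfies $(c-b)'F_n(b)\le0$ for every $c$ in the ball. Maximizing over $c$ yields
$$R\|F_n(b)\|_\infty\le b'F_n(b)\le1.$$
So $b$ is feasible. The feasible set is closed, and hence the minimum is attained.

(ii) Take $n$ large enough that $\lambda\le1$. At most $K=\lfloor2R+3\rfloor\le5/\lambda$ strata can occur.

*Step 1: the random strata are close to their averages.* Condition on the covariates and evaluate $\pi_{ik}$ at $\hat b$. The $J_i$ are independent with $P(J_i=k)=\pi_{ik}$. Let $N_k$ be the size of stratum $k$, and let $\nu_k=\sum_i\pi_{ik}$ be its mean.

For $x\in[-1,1]^n$, write $\bar x_k$ for the stratum mean and $x_{(k)}=\sum_i\pi_{ik}x_i/\nu_k$. For two such vectors define
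$$W(x,y)=\frac1n\sum_i(x_i-\bar x_{J_i})(y_i-\bar y_{J_i}),\qquad W_0(x,y)=\frac1n\sum_{i,k}\pi_{ik}(x_i-x_{(k)})(y_i-y_{(k)}).$$
With $s_k(x)=\sum_{i:J_i=k}(x_i-x_{(k)})$, we have
$$W_0-EW=\frac1n\sum_kE\{s_k(x)s_k(y)/N_k\}.$$
Here $Es_k=0$, $Es_k^2\le\nu_k$ and $|s_k|\le2N_k$. Chebyshev's inequality gives $P(N_k<\nu_k/2)\le4/\nu_k$. Splitting on this event gives $E(s_k^2/N_k)\le2+8$, so $|W_0-EW|\le10K/n$.

Adding or removing one unit changes a stratum's sum of centred cross-products by at most 4. Changing one $J_i$ therefore changes $W$ by at most $8/n$. The bounded differences inequality gives
$$P\big(|W-EW|>8\sqrt{\log p/n}\big)\le2p^{-2}.$$
Take $x=\mathbf Z=(Z_1,\dots,Z_n)'$, and let $y$ range over the $p$ covariate columns. For $C_0\ge16$, we obtain $|W-W_0|\le\lambda$ for all of them with probability at least $1-2/p$. For the columns of $U$, the values of $W_0$ are the components of $F_n(\hat b)$. This proves the balance bound. It also gives $D\ge W_0(\mathbf Z,\mathbf Z)-\lambda$.

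*Step 2: the score does not overfit.* Write $\|x\|_n^2=n^{-1}\sum_ix_i^2$. By Jensen's inequality,
$$W_0(\mathbf Z,\mathbf Z)\ge\|\mathbf Z-f\|_n^2,\qquad f_i=\sum_k\pi_{ik}m_k.$$
Condition only on $U_1,\dots,U_n$. Let $\mathcal F$ be the set of all vectors of this form with $\|b\|_1\le R$ and arbitrary $m_k\in[-1,1]$. Each $f_i$ is a 2-Lipschitz function of $b'U_i$.

Put $\delta=\kappa/60$. By Maurey's sampling argument, $(b'U_i)_i$ is within $\delta$ in $\|\cdot\|_n$ of the score vector of an average of $\lceil R^2/\delta^2\rceil$ elements of $\{0,\pm Re_j\}$. Rounding the $m_k$ as well gives a $3\delta$-net of $\mathcal F$, contained in $[-1,1]^n$, whose log-cardinality is at most
$$\lceil R^2/\delta^2\rceil\log(2l+1)+K\log(1+2/\delta).$$
If $C_0\ge8/\delta^2$, this is at most $n\delta^2/16$ for large $n$.

Let $\mu_i=E(Z_i|U_i)$ and $v_i=Z_i-\mu_i$. For each $f$ in the net, Hoeffding's inequality gives
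$$P\Big\{n^{-1}\sum_iv_i(\mu_i-f_i)<-\delta\Big\}\le e^{-n\delta^2/8}.$$
Also $\|v\|_n^2\ge\kappa-\delta$ with unconditional probability tending to one. Expanding the square and taking a union bound gives $\|\mathbf Z-f\|_n^2\ge\kappa-3\delta$ throughout the net. Passing to $\mathcal F$ costs at most $12\delta$. Thus $D\ge3\kappa/4-\lambda\ge\kappa/2$ with probability tending to one. $\square$

*Proof of Corollary 4.2.* Since $\sum_ir_iZ_i=nD$,
$$\sqrt{nD}\,(\check\theta-\theta)=\frac{\sum_ir_i\varepsilon_i}{\sqrt{nD}}+\frac{(\gamma-\tilde\gamma)'\sum_ir_iU_i}{\sqrt{nD}}.$$
Theorem 4.1 bounds the second term. The $r_i$ depend only on the covariates and pseudo-variables, and $|r_i|\le2$. On $\{D\ge\kappa/2\}$, Lyapunov's theorem applies conditionally to the first term. $\square$
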